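# One Generic Sensor and One Spare Mode: Exact Koopman-Equivariant Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Koopman-equivariant Gaussian processes forecast a nonlinear system by linearly filtering functions of its past states. We show that the state can be replaced by one generic continuous scalar sensor, at the price of exactly one extra mode. The result covers invertible dynamics on finite-dimensional compact invariant sets with at most countably many short periodic orbits, including chaotic ones. For any $H+1$ distinct real eigenvalues we construct a finite averaging window that depends on the system only through a bound on its dimension. With this window, every sample-continuous Gaussian process of forecasts at $H$ times is exactly a Koopman-equivariant process with $H+1$ jointly Gaussian *univariate* modes.

In dimension at least two, $H$ modes never suffice, and for smooth systems no $C^1$ sensor works. For bi-Lipschitz systems, a random Hölder sensor drawn without knowledge of the dynamics works almost surely. With independent squared exponential modes, the model is universal and has information gain $O(H\log^2N)$, with a constant free of the state dimension. The sensors are rough and are read without noise. The dimension remains present in the window length and in the norms of the approximating functions.

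## 1 INTRODUCTION

A forecasting model is convenient when its response is linear in time, its posterior is Gaussian, and the functions to be learned have few arguments. The Koopman-equivariant Gaussian processes (KE-GPs) of Bevanda et al. (2025) have the first two properties. Their authors also sought to offset the state dimension by averaging along past trajectories. We ask how much of that dimension the averaging can absorb while the model stays fully expressive.

**Koopman-equivariant models.** A KE-GP draws a function of the state for each eigenvalue, averages it over a past window with exponential weights, and propagates the averages with a linear time-invariant (LTI) system. Its universality comes from a universal kernel on the whole $n$-dimensional state, and is established on non-recurrent domains (Korda and Mezić, 2020; Bevanda et al., 2025). For the squared exponential kernel, the stated information gain is $\tilde O((\log N)^{n/\theta+1})$, where $\theta\ge1$ is determined by an assumed spectral decay.

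**Delay embeddings and superpositions.** Two classical theorems each remove one kind of dependence on $n$. A single generic sensor determines the state from $2n+1$ delays (Takens, 1981; Sauer et al., 1991; Gutman, 2016; Gutman et al., 2023), but the readout has $2n+1$ arguments. Kolmogorov's theorem uses univariate readouts (Kolmogorov, 1957; Lorentz, 1962; Ostrand, 1965), but needs $2n+1$ different inner functions.

*Table 1: Representing forecasts at $H$ times in state dimension $n$.*

| Approach | Scalar sensors | Learned functions | Arguments of each |
|---|---|---|---|
| Full-state KE-GP | $n$ | at least $H$ | $n$ |
| Delay embedding | $1$ | $H$ | $2n+1$ |
| Kolmogorov–Lorentz | $2n+1$ | $H$ | $1$ |
| **This work** | $1$ | $H+1$ | $1$ |

In this work, all three counts in Table 1 become independent of $n$. For finite-dimensional invertible systems with at most countably many short periodic orbits, one generic continuous sensor and $H+1$ modes represent every continuous forecast exactly. The same holds for every sample-continuous Gaussian process of forecasts. In particular, any single observable is the sum of *two* fixed linear filters applied to univariate functions of the sensor.

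The proof treats the model as an error-correcting code. A generic sensor identifies the state, to any prescribed accuracy, at all but a few unknown instants of the window. With a suitable window, one redundant mode corrects these errors.

**Organization.** Section 2 defines the model. Section 3 gives the representation theorem, the sensors it applies to, and the lower bounds. Section 4 treats learning, and Section 5 lists the limitations. All proofs are in the supplementary material.

## 2 PROBLEM SETTING

We write $\|\cdot\|$ for the supremum norm and $\omega_v$ for the modulus of continuity of $v$, both maximized over components. The symbol $\dim$ denotes covering dimension, with $\dim\emptyset=-1$. A property is *generic* if it holds on a dense $G_\delta$ set.

### 2.1 Gaussian Process Regression

We observe $Y_s=y(a_s)+\xi_s$ at inputs $a_s$. Each $\xi_s\sim\mathcal N(0,\sigma^2)$ is independent of $a_s$ and of the past. Under a prior $\mathcal{GP}(0,\mathsf k)$, let $\mu_s$ be the posterior mean after $s$ observations. The maximal information gain and the average risk are

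$$
\gamma_N(\mathsf k)=\sup_{a_1,\dots,a_N}\tfrac12\log\det(\mathbf I+\sigma^{-2}\mathbf G),\qquad
\mathcal R_N=\frac1N\sum_{s=1}^N\mathbb E\big(\mu_{s-1}(a_s)-y(a_s)\big)^2,
$$

where $\mathbf G$ is the Gram matrix. The reproducing kernel Hilbert space (RKHS) of $\mathsf k$ is $\mathcal H_{\mathsf k}$.

### 2.2 System Class & Modeling Approach

**System class.** Let $T$ be a homeomorphism of a compact metric space $(X,d)$. The main example is the time-$\Delta$ map of an ODE on a compact invariant set. A *sensor* is a continuous function $h:X\to I$, where $I$ is a compact interval.

**Scalar KE-GP.** A *window* is a probability vector $w=(w_0,\dots,w_L)$. For an eigenvalue $\lambda$ with multiplier $\rho=e^{\lambda\Delta}$, put

$$
\mathcal E_\lambda v=\sum_{k=0}^Lw_k\rho^k\,v\circ T^{-k}.
$$

This is the symmetrization operator of Bevanda et al. (2025) for the measure $\sum_kw_k\delta_{-k\Delta}$. We study their model with modes that see only the sensor:

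$$
y(t,x)=\sum_{j=1}^De^{\lambda_jt}\,\big[\mathcal E_{\lambda_j}(g_j\circ h)\big](x),\qquad g_j\in C(I). \tag{KE}
$$

The right side is linear in $g$ and uses only the readings $z_k=h(T^{-k}x)$, $0\le k\le L$. "Koopman-equivariant" refers here to this form. The features need not be Koopman eigenfunctions.

### 2.3 Problem Statement

Fix distinct forecast times $t_1,\dots,t_H$ and let $\mathbb A=\{t_1,\dots,t_H\}\times X$. We seek a model with three properties.

- **(X) Exactness.** Every continuous function on $\mathbb A$, and every sample-continuous Gaussian process, has the form (KE).
- **(M) Few modes.** The number $D$ does not depend on $\dim X$.
- **(L) Learnability.** A kernel chosen without knowledge of $T$ gives consistent forecasts.

## 3 EXACT KOOPMAN-EQUIVARIANT REPRESENTATIONS

### 3.1 One Spare Mode Suffices

**Definition 3.1 (Resolving sensor).** A *cell system* is a finite family of pairwise disjoint nonempty compact subsets of $X$. Its *mesh* is the largest diameter of a cell, and its *gap* is the complement of the union of the cells. A sensor *resolves* the system if the cells have pairwise disjoint images.

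A sensor is *$(r,K)$-resolving* if it resolves a sequence of cell systems with mesh tending to zero, whose gaps $G_i$ satisfy

$$
\limsup_{i\to\infty}\ \#\{k:\ |k|\le K,\ T^kx\in G_i\}\le r\qquad\text{for every }x\in X.
$$

**Theorem 3.2 (Exact representation).** Let $r\ge0$ and $H\ge1$ be integers, and let $\rho_1,\dots,\rho_{H+1}$ be distinct positive numbers. There are a window $w$ and an integer $K\ge1$, depending only on $r$ and the $\rho_j$, with the following property.

Let $h$ be an $(r,K)$-resolving sensor for any system $(X,T)$, and put $\lambda_j=\Delta^{-1}\log\rho_j$. Let $y$ be any Gaussian process on $\mathbb A$ with continuous paths. Then there is a process $g=(g_1,\dots,g_{H+1})$ on $I$, with continuous paths and jointly Gaussian with $y$, such that almost surely (KE) holds at every point of $\mathbb A$. If $y$ is deterministic, so is $g$.

If $H=1$ and $\rho_1\rho_2=1$, one can take the binomial window $w_k=2^{-L}\binom Lk$ with $L=\lceil C(\rho_1)(r+2)^3\rceil$.

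Thus any sample-continuous full-state GP model, along with its posteriors and credible bands, is a scalar KE-GP. The modes in this statement are correlated, and their covariance depends on $T$. Section 4 treats independent modes with kernels that do not depend on $T$.

### 3.2 Resolving Sensors Are Plentiful

As in delay embedding, short periodic orbits need an assumption.

**(PP)** *The points of period at most $2K$ form an at most countable set.*

**Theorem 3.3 (Sensors).** Assume (PP).

1. If $\dim X\le r$, a generic $h\in C(X)$ is $(r,K)$-resolving.
2. Let $0<\alpha<1$. There is a random $\alpha$-Hölder function $h:[0,1]^n\to[0,1]$, whose law depends only on $(n,r,\alpha)$, with the following property. If $X\subset[0,1]^n$ has upper box dimension less than $(r+1)(1-\alpha)$ and $T$ is bi-Lipschitz, then $h$ is almost surely $(r,K)$-resolving.

**Practical considerations.** A nonconstant periodic solution of an ODE with Euclidean Lipschitz constant $\Lambda$ has period at least $2\pi/\Lambda$ (Yorke, 1969). Fix the multipliers, and hence $K$, and take $\Delta<\pi/(K\Lambda)$. Then (PP) only asks that $X$ contain at most countably many equilibria. No assumption on recurrence or on the Koopman spectrum is needed.

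**Corollary 3.4 (A fixed linear system with two scalar nonlinearities).** Let $\rho>0$, $\rho\ne1$, and take the binomial window and $K$ from Theorem 3.2. Suppose that $\dim X\le r$ and (PP) holds. For generic $h\in C(X)$ there are $g_\pm\in C(I)$ such that every output sequence $u_s=h(T^sx)$ satisfies

$$
u_{s+1}=2^{-L}\sum_{k=0}^L\binom Lk\Big(\rho^kg_+(u_{s-k})+\rho^{-k}g_-(u_{s-k})\Big),\qquad s\in\mathbb Z.
$$

The delay map $x\mapsto(u_0,\dots,u_{-L})$ conjugates $T$ to this recursion on a compact invariant set.

These systems are therefore LTI up to output injection, with the same linear part for all of them. In the smooth category, linearization by output injection requires restrictive integrability conditions (Krener and Isidori, 1983).

### 3.3 Optimality

**Theorem 3.5 (Lower bounds).** Let $2\le n=\dim X<\infty$. Consider any sensor, any window and any complex eigenvalues. Suppose that every continuous $y$ on $\mathbb A$ has the form (KE), with complex $g_j$ allowed. Then:

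1. $D\ge H+1$.
2. At least $2n+1$ weights $w_k$ are nonzero.
3. If the weights are uniform or trapezoidal and all $\operatorname{Re}\lambda_j\ne0$, then $D\ge n$, however long the window is.
4. If $X$ is a $C^1$ manifold and $T$ is a $C^1$ diffeomorphism, then $h$ is not $C^1$.

Even modes that see the full state must number at least $H$, so passing to one sensor costs exactly one mode. Part 3 shows that the shape of the window is essential. The trapezoidal rule used by Bevanda et al. (2025) cannot give (M) with eigenvalues off the imaginary axis.

## 4 ANALYSIS OF SAMPLE COMPLEXITY

Take $D=H+1$ and the window of Theorem 3.2, and rescale the sensor so that $I=[0,1]$. Let $\kappa$ be a continuous kernel on $I$ with $\kappa(z,z)\le1$. Give the modes independent priors $\mathcal{GP}(0,\tau_j^2\kappa)$, where

$$
\tau_j^{-1}=\sqrt D\,\max_ie^{\lambda_jt_i}\sum_kw_k\rho_j^k.
$$

With $\beta_{jk}(t)=\tau_je^{\lambda_jt}w_k\rho_j^k$, the covariance of (KE) is

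$$
\mathsf k\big((t,x),(t',x')\big)=\sum_{j=1}^D\sum_{k,l=0}^L\beta_{jk}(t)\beta_{jl}(t')\,\kappa(z_k,z_l').
$$

Since $\sum_k\beta_{jk}(t)\le D^{-1/2}$ at the forecast times, the prior variance is at most one.

**Theorem 4.1 (Universality with dimension-free information gain).** Let $\kappa(z,z')=e^{-(z-z')^2/2}$. Then

$$
2\gamma_N(\mathsf k)\le(H+1)(\log_2N+2)\log(1+N/\sigma^2)+\sigma^{-2}.
$$

If $h$ is $(r,K)$-resolving, then $\mathcal H_{\mathsf k}$ is dense in $C(\mathbb A)$. In that case $\mathcal R_N\to0$ for every continuous $y$ and every input sequence, including adaptively chosen ones.

The bound involves neither the state dimension nor the window length. It does not give a dimension-free convergence rate, because the RKHS norm needed to approximate $y$ may be large. For inputs fixed in advance, a different univariate kernel recovers the usual full-state bound $\gamma_N/N$ up to a logarithm.

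**Theorem 4.2 (Full-state rates).** Let $X\subset[0,1]^n$ and let $h$ be the random sensor of Theorem 3.3. Let $\mathsf k_0\le1$ be a Hölder continuous kernel on $[0,1]^n$. There is a continuous kernel $\kappa$ on $I$, built without reference to $T$, with the following property.

If $y=\sum_je^{\lambda_jt}\mathcal E_{\lambda_j}v_j$ with all $v_j\in\mathcal H_{\mathsf k_0}$, then for every deterministic input sequence and all $N\ge2$,

$$
\mathcal R_N\le C\,\frac{(1+\gamma_N(\mathsf k_0))\log N}{N}.
$$

The expectation includes the sensor, and $C$ is independent of $N$ and of the inputs.

## 5 CONCLUSION

For finite-dimensional invertible systems satisfying (PP), averaging along the past can carry the entire state dimension. One generic sensor and $H+1$ univariate modes reproduce every sample-continuous Gaussian forecast model at $H$ times. In dimension at least two, this number of modes is optimal.

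The results have limitations. The sensor is rough and its past readings are exact, although the regression targets may be noisy. We do not control the smoothness of the exact modes, and we claim no improvement on full-state minimax rates. For $H=1$ and generic sensors, the shortest window lies between $2n+1$ and $O(n^3)$, and we leave its order open.

---

# Supplementary Materials

## A EXPANDED RELATED WORK

**Superposition.** Inner functions that separate small cells, together with iteration on the residual, come from Kolmogorov (1957). The category argument follows Kahane (1975). Lorentz (1962) reduces the number of outer functions to one. The usual way to do this gives the inner functions disjoint ranges, which is impossible for delays of a single sensor. The obstruction to smooth inner functions goes back to Vitushkin and Henkin (1967). Slote and Fish (2026) combine delay embedding with a two-layer Kolmogorov representation, and report that a single additive layer can be insufficient.

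**General position.** The boundary construction in B.3 adapts Kulesza (1995) and Lindenstrauss (1995). Random polynomial perturbations are taken from Sauer et al. (1991).

**Incoherence.** Exchanging a sparse vector for a flat one is an idea from sparse recovery and Kashin representations (Donoho and Huo, 2001; Lyubarskii and Vershynin, 2010). Lemma B.1 is known (see Szehr and Zarouf, 2020). The new step is to realize incoherence by exponential tilts of one positive window, and to run Kolmogorov's iteration through the resulting filters, linearly in the target.

**Learning bounds.** The truncation in B.5 follows Vakili et al. (2021). The identity behind Lemma B.4 is that of Zhdanov and Kalnishkan (2013).

## B PROOFS OF THEORETICAL RESULTS

### B.1 Incoherent Windows

Let $\mathcal W$ be the Banach algebra of real Laurent series $p(z)=\sum_{k\in\mathbb Z}p[k]z^k$ with $\|p\|_1=\sum_k|p[k]|<\infty$. Write $|p|_\infty=\max_k|p[k]|$.

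The operator $Vv=v\circ T^{-1}$ is an invertible isometry of $C(X)$. Hence $p\mapsto p(V)$ is an algebra homomorphism with $\|p(V)\|\le\|p\|_1$. With $w(z)=\sum_kw_kz^k$, we have $\mathcal E_\lambda=w(\rho V)$.

For $0<a<1$, geometric series show that $1+az$ and $z+a$ are invertible in $\mathcal W$. Put $b_a(z)=(z+a)/(1+az)$.

**Lemma B.1.** For every nonzero integer $m$, $|b_a^m|_\infty\le C_a|m|^{-1/3}$.

*Proof.* On the unit circle, $b_a(e^{\mathrm i\vartheta})=e^{\mathrm i\psi(\vartheta)}$, where

$$
\psi'(\vartheta)=\frac{1-a^2}{1+2a\cos\vartheta+a^2},\qquad
\psi''(\vartheta)=\frac{2a(1-a^2)\sin\vartheta}{(1+2a\cos\vartheta+a^2)^2}.
$$

The zeros of $\psi''$ are simple. So $[0,2\pi]$ splits into finitely many intervals, on each of which $|\psi''|$ or $|\psi'''|$ is bounded away from zero.

Van der Corput's lemma states that $|\int e^{\mathrm i\phi}|\le c_qM^{-1/q}$ on an interval where a smooth real phase has $|\phi^{(q)}|\ge M$, for $q\ge2$ (Stein, 1993, Chapter VIII). Apply it to $\phi=m\psi-k\vartheta$ with $q=2$ or $q=3$. The resulting bound is uniform in $k$. ∎

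**Lemma B.2.** Let $0<\rho_1<\dots<\rho_D$ and $\varepsilon>0$. There are a window $w$ and constants $c_j>0$ such that the polynomials $p_j(z)=c_jw(\rho_jz)$ are invertible in $\mathcal W$ and

$$
|p_j/p_i|_\infty\le\varepsilon\qquad(i\ne j). \tag{1}
$$

If $D=2$ and $\rho_1\rho_2=1$, any binomial window with $L\ge(C_{\rho_1}/\varepsilon)^3$ works.

*Proof.* In the special case put $a=\rho_1$. Then $w(az)$ and $w(z/a)$ are positive multiples of $(1+az)^L$ and $(z+a)^L$, and Lemma B.1 applies.

In general, put $a=1/2$ and choose $m$ with $C_am^{-1/3}\le\varepsilon/2$. The polynomials

$$
P_j(z)=(1+az)^{m(D-j)}(z+a)^{mj}
$$

have positive coefficients, are invertible, and satisfy $P_j/P_i=b_a^{m(j-i)}$.

Set $\theta_1=1$ and $\theta_{j+1}=\theta_j(\rho_j\rho_{j+1})^{-1/2}$. For fixed $i$, consecutive terms of the sequence $j\mapsto\theta_j\rho_i^j$ have ratio $\rho_i(\rho_j\rho_{j+1})^{-1/2}$. This exceeds one for $j<i$ and is below one for $j\ge i$. The sequence therefore has a strict maximum at $j=i$.

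For a large integer $M$, let $w$ be the window proportional to

$$
\sum_{j=1}^D\theta_j^Mz^{jM}P_j(z/\rho_j).
$$

For suitable $c_i>0$,

$$
p_i(z)=\sum_{j=1}^D\Big(\frac{\theta_j\rho_i^j}{\theta_i\rho_i^i}\Big)^Mz^{jM}P_j(\rho_iz/\rho_j).
$$

Thus $z^{-iM}p_i\to P_i$ in $\mathcal W$ as $M\to\infty$. Invertible elements form an open set on which inversion is continuous. So $p_i$ is eventually invertible, and $z^{(i-j)M}p_j/p_i\to b_a^{m(j-i)}$. Multiplication by a power of $z$ preserves $|\cdot|_\infty$, which gives (1) for large $M$. ∎

### B.2 Exact Representation

We first decode a function from the sensor, up to errors that are sparse in time.

**Lemma B.3.** Let $h$ be $(r,K)$-resolving and let $\delta>0$. There are a linear map $R:C(X)\to C(I)$ with $\|R\|\le1$ and a function $\chi:X\to[0,1]$ such that, for all $v\in C(X)$,

$$
|v-(Rv)\circ h|\le\omega_v(\delta)+2\|v\|\chi,\qquad\sum_{|k|\le K}\chi\circ T^k\le r+1. \tag{2}
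$$

*Proof.* Discard finitely many cell systems so that every mesh is below $\delta$. For each cell $Q$ of the $i$th system, pick $x_Q\in Q$. The compact sets $h(Q)$ are disjoint. We can therefore choose continuous $\varphi_Q:\mathbb R\to[0,1]$ with disjoint supports, where $\varphi_Q=1$ on an open set $U_Q\supset h(Q)$. Define

$$
R_iv=\sum_Qv(x_Q)\varphi_Q. \tag{3}
$$

This is a linear contraction. The open set

$$
O_i=\bigcup_Q\{x:\ h(x)\in U_Q,\ d(x,x_Q)<\delta\}
$$

contains all the cells, and $|v-(R_iv)\circ h|\le\omega_v(\delta)$ on it. Choose a continuous $\chi_i:X\to[0,1]$ that vanishes on the cells and equals one off $O_i$. Then $(R_i,\chi_i)$ satisfies the first inequality of (2), and $\chi_i\le1_{G_i}$.

By Definition 3.1, the continuous functions $\big(\sum_{|k|\le K}\chi_i\circ T^k-r\big)_+$ tend to zero pointwise. They are uniformly bounded, so they tend to zero weakly in $C(X)$. By Mazur's lemma, some finite convex combination of them has norm at most one. The same combination of the pairs $(R_i,\chi_i)$ satisfies both inequalities. ∎

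**Proof of Theorem 3.2.** Put $D=H+1$ and $\varepsilon=1/(8H(r+2))$. Take $w$, $c_j$ and $p_j$ from Lemma B.2. In the binomial case this gives the stated length. Choose $K\ge1$ so that

$$
\sum_{|k|>K}\big|(p_j/p_i)[k]\big|\le\varepsilon\qquad(i\ne j). \tag{4}
$$

These choices depend only on $r$ and the multipliers.

*Step 1: the spare mode.* A nontrivial real exponential sum with $H$ terms has at most $H-1$ real zeros. Hence all maximal minors of the $H\times D$ matrix $(e^{\lambda_jt_i})$ are nonzero. The matrix is onto, and its kernel is spanned by a vector $\eta$ with no zero entry.

The matrix $A=(e^{\lambda_jt_i}\eta_j)$ is therefore onto and satisfies $A\mathbf 1=0$. Regard $y$ as an element of $C(X)^H$. Using a fixed right inverse of $A$, write $y=A\phi$ with $\phi\in C(X)^D$. Set $v_j^0=p_j(V)^{-1}\phi_j$.

*Step 2: one round of correction.* Given $v\in C(X)^D$ and $\delta>0$, take $R$ from Lemma B.3. Define

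$$
e_j=v_j-(Rv_j)\circ h,\qquad v_i'=-\sum_{j\ne i}(p_j/p_i)(V)\,e_j.
$$

Since $p_i(V)v_i'=p_i(V)e_i-\sum_jp_j(V)e_j$, we obtain

$$
p_i(V)v_i=p_i(V)\big[(Rv_i)\circ h\big]+p_i(V)v_i'+\sum_{j=1}^Dp_j(V)e_j. \tag{5}
$$

The last term is the same for every $i$, so $A$ annihilates it.

By (1), (2) and (4), for $i\ne j$ and every $x$,

$$
\sum_k\big|(p_j/p_i)[k]\big|\,\chi(T^{-k}x)\le(r+1)\varepsilon+\varepsilon.
$$

With $B=\max_i\sum_{j\ne i}\|p_j/p_i\|_1$, it follows that

$$
\|v'\|\le B\,\omega_v(\delta)+2H(r+2)\varepsilon\|v\|=B\,\omega_v(\delta)+\tfrac14\|v\|. \tag{6}
$$

*Step 3: iteration.* The process $y$ is a Gaussian element of $C(X)^H$. Fernique's theorem gives $\mathbb E\|v^0\|<\infty$.

Suppose that $v^s$ is defined and $\mathbb E\|v^s\|<\infty$. By dominated convergence, $\mathbb E\,\omega_{v^s}(\delta)\to0$ as $\delta\to0$. Choose a *deterministic* $\delta_s$ with

$$
B\,\mathbb E\,\omega_{v^s}(\delta_s)\le\tfrac14\mathbb E\|v^s\|.
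$$

If $v^s=0$ almost surely, any choice works. Let $R^{(s)}$ be the corresponding decoder and put $v^{s+1}=(v^s)'$. By (6), $\mathbb E\|v^s\|\le2^{-s}\mathbb E\|v^0\|$. Almost surely, then, $v^s\to0$ and the series

$$
\tilde g_j=\sum_{s\ge0}R^{(s)}v_j^s
$$

converge uniformly. Telescoping (5), applying $A$ and passing to the limit gives

$$
y=A\Big(p_j(V)(\tilde g_j\circ h)\Big)_{j=1}^D.
$$

This is (KE) with $g_j=\eta_jc_j\tilde g_j$.

Each partial sum is a deterministic bounded linear image of $y$. Almost sure limits of Gaussian vectors are Gaussian, so $(y,g)$ is jointly Gaussian. If $y$ is deterministic, every partial sum is deterministic. ∎

**Proof of Corollary 3.4.** By Theorem 3.3(1), a generic sensor is $(r,K)$-resolving. Apply Theorem 3.2 with $H=1$, $t_1=0$ and $y=h\circ T$, and evaluate at $T^sx$. This gives the recursion. By the same theorem, every continuous function factors through the delay map. That map is therefore injective, and it is an embedding because $X$ is compact. ∎

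### B.3 Resolving Sensors

Enumerate the orbits of period at most $2K$, and let $E_i$ be the union of the first $i$ of them, or of all if there are fewer. Put

$$
X_i=\{x:\ d(T^kx,T^lx)\ge1/i\ \text{ for all }-K\le k<l\le K\}.
$$

The finite sets $E_i$ and the compact sets $X_i$ increase, and together they exhaust $X$. A *visit* of $x$ to a set $G$ is an index $k$ with $|k|\le K$ and $T^kx\in G$.

**Proof of Theorem 3.3(1).** We use the following fact from dimension theory (Engelking, 1978, Chapter 1).

> Let $C_1,\dots,C_q$ be nonempty closed finite-dimensional subsets of a compact metric space. If $F$ is closed and $O\supset F$ is open, there is an open $U$ with $F\subset U\subset\overline U\subset O$ and $\dim(\partial U\cap C_l)\le\dim C_l-1$ for all $l$.

Indeed, each $C_l$ contains a zero-dimensional $F_\sigma$ set whose removal lowers its dimension. The union of these sets is zero-dimensional by the sum theorem. The separation theorem gives a set $U$ whose boundary avoids that union.

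*Step 1: boundaries in general position.* Fix $i$ and $0<\ell<1/i$. Cover $X$ by finitely many closed balls of radius $\ell/4$. We enlarge them one at a time to open sets $U_1,U_2,\dots$ of diameter at most $\ell$. Write $B_s=\partial U_1\cup\dots\cup\partial U_s$. For $S\subset\{-K,\dots,K\}$ with $|S|\le r+1$, let

$$
A_s(S)=\{x\in X_i:\ T^kx\in B_s\text{ for all }k\in S\}.
$$

We maintain $B_s\cap E_i=\emptyset$ and $\dim A_s(S)\le r-|S|$. Both hold for $s=0$.

Choose $U_{s+1}$ by applying the quoted fact to the nonempty sets among $E_i$ and the $T^kA_s(S)$, $|k|\le K$. A point of $X_i$ has at most one visit to $\overline{U_{s+1}}$. Therefore

$$
A_{s+1}(S)\subset A_s(S)\cup\bigcup_{k\in S}T^{-k}\big(\partial U_{s+1}\cap T^kA_s(S\setminus\{k\})\big).
$$

Each set on the right is closed and has dimension at most $r-|S|$. The sum theorem completes the induction.

*Step 2: cells.* Let $B_*$ be the final union of boundaries. Taking $|S|=r+1$ shows that each point of $X_i$ has at most $r$ visits to $B_*$. By compactness, the same holds for some open $G\supset B_*$ disjoint from $E_i$.

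Each $U_s\setminus G$ is open and closed in $X\setminus G$. So the nonempty sets among

$$
U_s\setminus\big(G\cup U_1\cup\dots\cup U_{s-1}\big)
$$

form a cell system with gap $G$ and mesh at most $\ell$.

*Step 3: category.* Call a cell system *$i$-good* if its mesh is at most $1/i$, its gap misses $E_i$, and each point of $X_i$ visits its gap at most $r$ times. Let $\mathcal O_i\subset C(X)$ be the set of sensors that resolve some $i$-good system. This set is open.

To prove density, take $h_0\in C(X)$ and $\epsilon>0$. By Step 2 there is an $i$-good system on whose cells $h_0$ oscillates by less than $\epsilon$. Choose distinct numbers $a_Q$ with $|a_Q-h_0|\le2\epsilon$ on $Q$. Tietze's theorem extends the function $a_Q-h_0$ from the cells to some $v\in C(X)$ with $\|v\|\le2\epsilon$. Then $h_0+v\in\mathcal O_i$.

The intersection $\bigcap_i\mathcal O_i$ is a dense $G_\delta$, and its elements are $(r,K)$-resolving. ∎

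**Proof of Theorem 3.3(2).**

*Step 1: a fixed Hölder function.* For small $\delta>0$ let $\ell=\delta^\alpha/\log(1/\delta)$, so that $\ell>4\delta$. Let $\Gamma_\delta$ be the set of points having a coordinate at distance less than $\delta$ from $\ell\mathbb Z$. Its complement in $[-1,2]^n$ consists of finitely many closed boxes. They have diameter at most $\sqrt n\,\ell$ and mutual distance at least $2\delta$.

Start with $\Theta_0=1/2$, and suppose that $\Theta_{i-1}$ is Lipschitz on $[-1,2]^n$. Choose distinct numbers $a_Q$ with $|a_Q-\Theta_{i-1}|\le C\ell$ on each box $Q$. In this step, constants may depend on $\Theta_{i-1}$ but not on $\delta$.

On the union of the boxes, $a_Q-\Theta_{i-1}$ is bounded by $C\ell$ and has Lipschitz constant at most $C\ell/\delta$. McShane's extension, followed by truncation, gives a function $v_i$ on the cube with the same bounds. Interpolating between them yields

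$$
\|v_i\|_{C^\alpha}\le C\ell\delta^{-\alpha}=C/\log(1/\delta).
$$

Put $\Theta_i=\Theta_{i-1}+v_i$, and let $\varsigma_i$ be the least distance between the numbers $a_Q$. Choose $\delta=\delta_i\le2^{-2^i}$ so small that

$$
\|v_i\|_{C^\alpha}\le2^{-i-2}\min\{1,\varsigma_1,\dots,\varsigma_{i-1}\}.
$$

The limit $\Theta$ is $\alpha$-Hölder with values in $[0,1]$. Since $\|\Theta-\Theta_i\|\le\varsigma_i/8$, it resolves the boxes of every level. Write $\ell_i$ for the grid size at level $i$.

*Step 2: randomization.* Consider the polynomial maps $\pi:\mathbb R^n\to\mathbb R^n$ of degree at most $r$ that satisfy $|\pi|\le1$ and $\operatorname{Lip}\pi\le1/2$ on $[0,1]^n$. They form a convex body. Draw $\pi$ uniformly from it, and set

$$
\Phi=\mathrm{id}+\pi,\qquad h=\Theta\circ\Phi.
$$

The map $\Phi$ distorts distances by a factor between $1/2$ and $3/2$. Hence $h$ is $\alpha$-Hölder. It resolves the nonempty preimages of the level-$i$ boxes, which have mesh at most $2\sqrt n\,\ell_i$ and gap $\Phi^{-1}(\Gamma_{\delta_i})$.

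*Step 3: few visits.* Fix $m$. Take points $x_0,\dots,x_r\in[0,1]^n$ at mutual distance at least $1/m$, and coordinate indices $q_0,\dots,q_r$. Products of $r$ affine functions interpolate arbitrary values at these points. So the linear map

$$
\pi\mapsto\big(\pi_{q_s}(x_s)\big)_{s=0}^r
$$

has a right inverse whose norm is bounded in terms of $m,n,r$. The resulting random vector lies in $[-1,1]^{r+1}$ and has a uniformly bounded density. Summing over the coordinate indices gives

$$
\mathbb P\big(\operatorname{dist}(\Phi(x_s),\Gamma_{\delta_i})\le\delta_i\text{ for all }s\big)\le C(\delta_i/\ell_i)^{r+1}. \tag{7}
$$

The same argument for one point gives, uniformly in $x$,

$$
\mathbb P\big(\Phi(x)\in\Gamma_{\delta_i}\big)\le C\delta_i/\ell_i. \tag{8}
$$

Choose $d'$ strictly between the upper box dimension of $X$ and $(r+1)(1-\alpha)$. The maps $\Phi\circ T^k$, $|k|\le K$, have a common deterministic Lipschitz bound. So $X_m$ has a deterministic net of at most $C\delta_i^{-d'}$ of its own points, such that replacing a point by its nearest net point changes each of these maps by at most $\delta_i$.

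By (7) and a union bound, the probability that some point of $X_m$ has $r+1$ visits to the $i$th gap is at most

$$
C\,\delta_i^{(r+1)(1-\alpha)-d'}\log^{r+1}(1/\delta_i).
$$

This is summable in $i$, and so is (8). Apply the Borel–Cantelli lemma for every $m$, and for each of the countably many points of $\bigcup_iE_i$. Almost surely, every $x\in X$ has at most $r$ visits at all sufficiently large levels. ∎

### B.4 Lower Bounds

We use the following theorem of Sternfeld (1985).

> Let $X$ be a compact metric space with $\dim X=n\ge2$, and let $h_1,\dots,h_q\in C(X)$. If every continuous function on $X$ equals $\sum_lG_l\circ h_l$ for some $G_l\in C(\mathbb R)$, then $q\ge2n+1$.

**Proof of Theorem 3.5.** By linearity, all complex continuous targets are also represented.

*Part 1.* The matrix $(e^{\lambda_jt_i})$ must be onto, so $D\ge H$. If $D=H$, it is invertible. Then $\mathcal E_{\lambda_1}$ maps $\{g\circ h\}$ onto $C(X;\mathbb C)$.

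Factor $\mathcal E_{\lambda_1}=c\prod_s(V-\zeta_s)$ with $c\ne0$. The factors commute, so each is onto. A factor with $|\zeta_s|\ne1$ is invertible, because $V$ is an invertible isometry.

A factor with $|\zeta_s|=1$ is a norm limit of invertible operators. Since it is onto, its adjoint is bounded below. The adjoints of nearby operators are then uniformly bounded below, so the approximating operators have uniformly bounded inverses. The limit is therefore invertible too.

Thus $\mathcal E_{\lambda_1}$ is invertible and $\{g\circ h\}=C(X;\mathbb C)$. The sensor is injective, which contradicts $\dim X\ge2$.

*Part 2.* Take real parts in (KE) at time $t_1$. Apply Sternfeld's theorem to the functions $h\circ T^{-k}$ with $w_k\ne0$.

*Part 3.* For either rule, $(1-z)w(z)$ has all its exponents in $\{0,1,L,L+1\}$. The operator $J=\prod_j(1-\rho_jV)$ is invertible, because all $|\rho_j|\ne1$. Each $J\mathcal E_{\lambda_j}$ involves only the powers $V^k$ with

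$$
k\in\{0,\dots,D\}\cup\{L,\dots,L+D\}.
$$

Given $u\in C(X)$, represent $J^{-1}u$ at time $t_1$, apply $J$, and take real parts. This writes $u$ as a sum of univariate functions of at most $2D+2$ fixed delays. Sternfeld's theorem gives $2D+2\ge2n+1$, and hence $D\ge n$.

*Part 4.* Put $h_k=h\circ T^{-k}$. The map $(G_k)\mapsto\sum_{k=0}^LG_k\circ h_k$ is onto. By the open mapping theorem, all complex measures $\nu$ satisfy

$$
\|\nu\|_{\rm TV}\le C\sum_{k=0}^L\|(h_k)_*\nu\|_{\rm TV}. \tag{9}
$$

Suppose that $h$ is $C^1$. By shrinking successively, find a coordinate ball on which each $h_k$ is either constant or has nonvanishing gradient. Choose $\xi\ne0$ parallel to none of the nonzero gradients at its center. Shrink again, so that each nonconstant $h_k$ and the function $\xi\cdot x$ are the first two coordinates of a $C^1$ chart.

Let $\nu_M=e^{\mathrm iM\xi\cdot x}\varphi(x)\,dx$, where $\varphi\ne0$ is continuous and compactly supported in the ball. Its total variation does not depend on $M$. For nonconstant $h_k$, the pushforward has density

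$$
u_1\mapsto\int e^{\mathrm iMu_2}\varphi_k(u)\,du_2\cdots du_n,
$$

with $\varphi_k$ continuous and compactly supported. This tends to zero in $L^1$ as $M\to\infty$, by the Riemann–Lebesgue lemma and dominated convergence. For constant $h_k$, the pushforward is an atom of mass $\nu_M(X)$, which also tends to zero. This contradicts (9). ∎

### B.5 Information Gain and Risk

For positive semidefinite matrices, $\mathbf G\mapsto\log\det(\mathbf I+\mathbf G)$ is monotone, subadditive and bounded by the trace. It does not increase when $\mathbf G$ is multiplied on both sides by a diagonal contraction.

**Lemma B.4.** If $\mathsf k(a,a)\le1$ for all $a$, then for every $u\in\mathcal H_{\mathsf k}$,

$$
\mathcal R_N\le\frac{1+\sigma^{-2}}N\Big(\sum_{s=1}^N\mathbb E\big(y(a_s)-u(a_s)\big)^2+\sigma^2\|u\|_{\mathsf k}^2+2\sigma^2\gamma_N(\mathsf k)\Big).
$$

*Proof.* Let $\sigma^2q_s$ be the posterior variance at $a_s$ before the $s$th observation. Then $q_s\le\sigma^{-2}$. The Cholesky factorization of $\mathbf G+\sigma^2\mathbf I$ gives $\sum_s\log(1+q_s)\le2\gamma_N$ and

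$$
\sum_s\frac{(Y_s-\mu_{s-1}(a_s))^2}{1+q_s}
=\sigma^2Y^\top(\mathbf G+\sigma^2\mathbf I)^{-1}Y
\le\sum_s\big(Y_s-u(a_s)\big)^2+\sigma^2\|u\|_{\mathsf k}^2.
$$

The inequality holds because the middle expression is the minimum of the ridge objective.

Take expectations. The noise contributes $N\sigma^2$ on the right and $\sigma^2\sum_s\mathbb E(1+q_s)^{-1}$ on the left. Since $q/(1+q)\le\log(1+q)$, the difference is at most $2\sigma^2\gamma_N$. Finally, use $1+q_s\le1+\sigma^{-2}$. ∎

**Proof of Theorem 4.1.** Write $\kappa(z,z')=\sum_{s\ge0}f_s(z)f_s(z')$ with $f_s(z)=e^{-z^2/2}z^s/\sqrt{s!}$. On $[0,1]$ we have $\sum_{s\ge m}f_s(z)^2\le1/m!$.

Split the series at $m$. Every Gram matrix of $\mathsf k$ becomes a sum of two positive semidefinite matrices. The first has rank at most $Dm$ and trace at most $N$. The second has trace at most $N/m!$. Hence

$$
2\gamma_N\le Dm\log(1+N/\sigma^2)+\frac N{\sigma^2m!}.
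$$

Take $m=\lceil\log_2N\rceil+1$, so that $m!\ge N$. This proves the bound.

The space $\mathcal H_{\mathsf k}$ contains every function (KE) with $g_j\in\mathcal H_\kappa$. The span of the $f_s$ is dense in $C[0,1]$. By Theorem 3.2, $\mathcal H_{\mathsf k}$ is therefore dense in $C(\mathbb A)$. Lemma B.4 gives

$$
\limsup_{N\to\infty}\mathcal R_N\le(1+\sigma^{-2})\|y-u\|^2\qquad\text{for every }u\in\mathcal H_{\mathsf k},
$$

so the limit is zero. ∎

**Proof of Theorem 4.2.** This is a direct decoding argument. Use the level-$i$ cells of $h$ in the whole cube $[0,1]^n$. Define $R_i$ by (3), where $x_Q$ is the lexicographically first point of $Q$ and the $\varphi_Q$ are chosen from $\Theta$ alone. Put

$$
\Psi_i(z)=\sum_Q\varphi_Q(z)\,\mathsf k_0(x_Q,\cdot),\qquad
\kappa(z,z')=\sum_{i\ge1}2^{-i}\langle\Psi_i(z),\Psi_i(z')\rangle_{\mathsf k_0}.
$$

This kernel is continuous, is bounded by one, and does not involve $T$.

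*Information gain.* Each $\Psi_i(z)$ is a single kernel section of $\mathsf k_0$ times a number in $[0,1]$. The Gram matrix of a sum of $L+1$ feature maps is at most $L+1$ times the sum of their Gram matrices. The levels $i>\lceil\log_2N\rceil$ contribute trace at most one. The determinant inequalities above therefore give

$$
\gamma_N(\mathsf k)\le D(L+1)^2\lceil\log_2N\rceil\,\gamma_N(\mathsf k_0)+\sigma^{-2}.
$$

*Approximation.* Let $u_i$ be the function (KE) with $g_j=R_iv_j$. Since $R_iv_j(z)=\langle v_j,\Psi_i(z)\rangle_{\mathsf k_0}$, we have $\|R_iv_j\|_\kappa^2\le2^i\|v_j\|_{\mathsf k_0}^2$. Hence $\|u_i\|_{\mathsf k}^2\le C2^i$.

The $v_j$ are bounded and Hölder continuous, because $\mathsf k_0$ is. Off the $i$th gap, the decoding error is thus at most a constant times a fixed positive power of $\ell_i$. By (8), each of the $L+1$ past states of a fixed input lies in that gap with probability at most $C\delta_i/\ell_i$. So there is $c>0$ with

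$$
\mathbb E\big(y(a)-u_i(a)\big)^2\le C\delta_i^c\qquad\text{for all }a\in\mathbb A.
$$

Choose the least $i\ge1$ with $2^i\ge c^{-1}\log_2N$. Then $\delta_i^c\le1/N$ and $2^i\le C\log N$. Apply Lemma B.4 conditionally on the sensor with $u=u_i$, and take expectations. ∎
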